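\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\begin{document}

\title{Exactly adaptive minimax estimation of spectral densities in Kullback--Leibler loss via local wavelet shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a strictly positive, data-driven estimator of the spectral density $f$ of a stationary Gaussian sequence. Its maximal Kullback--Leibler risk is asymptotically equal to the minimax risk, constant included, whenever $\log f$ ranges over a Besov ball with $s>1/p$ and $0<p,q\le\infty$. This risk has order $n^{-2s/(2s+1)}$, and we give a variational formula for the constant. For $s<1/p$ the minimax risk is infinite. If $f$ and $1/f$ are also bounded, or bounded in a sufficiently high Lebesgue norm, exact adaptation extends to all $s>(1/p-1/2)_+$. In the bounded case we find the minimax rate for all remaining $s>0$, and the same estimator attains it.
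\end{abstract}

\section{Introduction}

A stationary Gaussian sequence is determined by its mean and its spectral density $f$. An estimate of $f$ defines a valid covariance function only if it is non-negative. We therefore look for an estimator that is positive, needs no knowledge of the smoothness of $f$, and loses no accuracy for either reason.

Rates of convergence have mostly been studied under quadratic losses. Neumann \cite{N} thresholds the wavelet coefficients of the periodogram, and Comte \cite{Comte} obtains adaptive rates on Besov balls by model selection. Pensky, Vidakovic and De Canditiis \cite{PVD} apply Bayesian shrinkage to the log-periodogram. Gao and Zhou \cite{GZ} prove posterior contraction without logarithmic loss on Sobolev ellipsoids of order above $3/2$.

Our starting point is the work of Bigot, Biscay Lirio, Loubes and Mu\~niz Alvarez \cite{BBLM}, who use the Kullback--Leibler loss. Their main theorem states that a positive thresholding estimator has loss $O_p((\log n/n)^{2s/(2s+1)})$ when $\log f$ lies in a ball of $B^s_{p,q}$, with $1\le p\le2$, $s>1/2+1/p$ and summable covariances. They conjecture that $n^{-2s/(2s+1)}$ is the minimax rate for $p=q=2$. For the same loss, Butucea, Delmas, Dutfoy and Fischer \cite{BDDF} later proved sharp oracle inequalities for aggregation, under Sobolev smoothness above $1/2$.

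Exact constants for spectral densities are known under the $L_2$ loss on ellipsoids, where linear smoothing suffices \cite{EP,G,E}. On general Besov balls the constant is that of a nonlinear problem. In Gaussian white noise it was described by Donoho and Johnstone \cite{DJ} and attained adaptively by Zhang \cite{Z}. Two obstacles separate these results from our problem. First, the asymptotic equivalence with white noise of Golubev, Nussbaum and Zhou \cite{GNZ} is not constructive and needs smoothness above $1/2$. Second, the Kullback--Leibler loss weights the error in $\log f$ by the unknown $f$, so the least favourable prior may vary with the frequency.

We improve the theorem of \cite{BBLM} as follows. The logarithm is removed, the bound holds in expectation, and the exact minimax constant is attained. In particular their conjecture is true. The range becomes $s>1/p$ with arbitrary $p,q$, and the threshold $1/p$ cannot be lowered. Under a bound on $f$ and $1/f$ the result continues down to $s>(1/p-1/2)_+$, where the rate changes. No summability of covariances is assumed, and jumps, weak poles and weak zeros are allowed.

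Several ingredients of the estimator are borrowed. Taking logarithms of binned squared cosine coefficients is due to Klockmann and Krivobokova \cite{KK}; see \cite{BCZ} for independent data. The use of empirical Bayes rules, with thresholding as a safeguard, follows \cite{Z}. We fit the rule by minimizing Stein's risk estimate \cite{S}, which is the score estimator of Cox \cite{Cox} (see also \cite{GIKL}), and we select the threshold as in \cite{GL1}. The main new step is a coupling in quadratic mean with an independent model, which replaces asymptotic equivalence. It is combined with a shrinkage rule that is local in frequency and stable under the coupling error.

Section 2 describes the model, the classes and the estimator. Section 3 states the results, and the Appendix contains all proofs. The letter $C$ stands for constants that depend only on the basis and on the parameters of the class; other dependences are written $C(\cdot)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the norm of $L_r([0,1])$. For matrices, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms.

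\section{Statistical framework}

\subsection{The model}

\begin{assump}\label{a1}
We observe $X_1,\dots,X_n$ from a real stationary Gaussian sequence with unknown mean and
\[
\operatorname{cov}(X_t,X_{t+h})=\int_0^1f(\omega)\cos(\pi h\omega)\,d\omega .
\]
\end{assump}

Thus $\omega$ stands for the frequency $\pi\omega$, and $f$ is subject to no symmetry constraint. The loss and the minimax risk over a class $F$ are
\[
\Delta(f;\check f)=\int_0^1\Big(f\log\frac f{\check f}-f+\check f\Big),\qquad
\mathcal R_n(F)=\inf_{\check f\ge0}\ \sup_{f\in F}\E\,\Delta(f;\check f).
\]
Our estimator does not depend on the mean, and our lower bounds hold even when the mean is known to be zero.

\subsection{Wavelets and Besov classes}

\begin{assump}\label{a2}
The functions $\phi_{j,k},\psi_{j,k}$, $j\ge j_0$, $0\le k<2^j$, are the scaling functions and wavelets of an orthonormal multiresolution analysis of $L_2([0,1])$ whose coarsest space contains the constants. Their supremum norms and total variations are at most $C2^{j/2}$. They vanish at distance (modulo $1$) more than $C2^{-j}$ from $k2^{-j}$. For each $j$, $\int\phi_{j,k}=2^{-j/2}$ for all but $C$ values of $k$.
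\end{assump}

This covers the Haar basis and the $C^1$ Daubechies bases, periodized or adapted to the interval \cite{CDV}. Both assumptions are in force throughout.

Let $s>0$, $0<p,q\le\infty$ and $s^*=s+1/2-1/p$. For $g\in L_2([0,1])$ put $\theta_{j,k}=\langle g,\psi_{j,k}\rangle$ and
\[
M_*(g)=\Big(\sum_k|\langle g,\phi_{j_0,k}\rangle|^p\Big)^{1/p},\qquad
M_j(g)=2^{js^*}\Big(\sum_k|\theta_{j,k}|^p\Big)^{1/p}.
\]
Then $\|g\|_{s,p,q}=M_*(g)+(\sum_jM_j(g)^q)^{1/q}$, with suprema for infinite exponents. For $M>0$, $B>1$ and $4\le r\le\infty$ define
\begin{align*}
F^s_{p,q}(M)&=\{e^g:\|g\|_{s,p,q}\le M\},\\
F^s_{p,q}(M;r,B)&=\{e^g\in F^s_{p,q}(M):\|e^{|g|}\|_r\le B\}.
\end{align*}
The first class is the one considered in \cite{BBLM}. The extra constraint in the second is often automatic.

\begin{lemma}\label{auto}
One has $F^s_{p,q}(M)=F^s_{p,q}(M;r,B)$ for some $B$ in each of the following cases:
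(i) $s>1/p$;
(ii) $s=1/p$, $q<\infty$ and $r<\infty$;
(iii) $s=1/p$, $q=\infty$, $r<\infty$ and $M\le M_0(p,r)$, where $M_0(p,r)>0$.
\end{lemma}

\subsection{Estimation by local shrinkage}

The estimator is defined, for $n$ large, in three steps.

\emph{Step 1: empirical coefficients.} Let $J$ be the largest integer with $2^J\le n/(20\log n)$, and let $m=\lfloor n2^{-J}\rfloor$ and $n'=m2^J$. Put $Z_0=0$ and
\[
Z_k=\sqrt{\frac2{n'}}\sum_{t=1}^{n'}X_t\cos\frac{\pi k(t-1/2)}{n'},\qquad
Y_l=\log\sum_{k=lm}^{(l+1)m-1}Z_k^2-\E\log\chi^2_m,
\]
for $1\le k<n'$ and $0\le l<2^J$. A vector indexed by $l$, such as $Y$, is identified with a step function on the intervals $[l2^{-J},(l+1)2^{-J})$. Set
\[
\tau^2=\Var\log\chi_m^2,\qquad\sigma^2=2^{-J}\tau^2\sim2/n .
\]
The scaling and wavelet coefficients of $\tau^{-1}\sum_lY_l\phi_{J,l}$ form a vector $x\in\R^{2^J}$. It estimates the vector $\mu$ of the corresponding coefficients of $\sigma^{-1}\log f$.

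\emph{Step 2: shrinkage.} Let $L=\lceil\sqrt{\log n}\,\rceil$, and call the dyadic intervals $Q$ of length $2^{-L}$ \emph{cells}. For the scaling coefficients and the levels $j<L$ we take $\widehat\mu=x$. For $L\le j<J$, the \emph{block} $(j,Q)$ consists of the $d=2^{j-L}$ indices $(j,k)$ with $k2^{-j}\in Q$. On each block, with data again written $x\in\R^d$, we compute two estimates.

The first is a soft thresholding estimate. For $\lambda\in\mathcal L=\{4,5,\dots,\lfloor\sqrt{m/2}\rfloor\}$ let $x^{(\lambda)}_k=\operatorname{sgn}(x_k)(|x_k|-\lambda)_+$ and
\[
v(\lambda)=\sqrt d\,e^{-\lambda^2/8},\qquad
\Pi(\lambda)=\max_{\lambda'\in\mathcal L,\ \lambda'\le\lambda}\big(|x^{(\lambda)}-x^{(\lambda')}|-2v(\lambda')\big)_+ .
\]
Put $\mu^T=x^{(\widehat\lambda)}$, where $\widehat\lambda$ is the smallest minimizer of $\Pi+v$.

The second is an empirical Bayes estimate. Let $A=m^{1/8}$, and let $\mathcal U$ be the Sobolev ball of functions $u:\R\to\R$ with $\sum_{i=0}^3\int(u^{(i)})^2\le A^2$. Put
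\[
\mu_k^E=x_k+\widehat u(x_k),\qquad
\widehat u\in\arg\min_{u\in\mathcal U}\sum_k\{u(x_k)^2+2u'(x_k)\}.
\]
The criterion involves $2d$ continuous linear functionals of $u$, so this is a finite-dimensional convex program. It has a solution, and $\mu^E$ is unique by strict convexity.

With $\delta=m^{-1/4}$, let $\widehat\mu$ be the projection of $\mu^T$ onto the Euclidean ball with centre $\mu^E$ and radius $\sqrt{\delta d}$.

\emph{Step 3: reconstruction.} Let $\widetilde g$ be the function with coefficients $\sigma\widehat\mu$, and set
\begin{equation}\label{est}
\widehat f_n=e^{\widehat g},\qquad\widehat g=\max\{Y-2,\ \min(\widetilde g,Y+2)\}.
\end{equation}
This function is strictly positive, so its Fourier coefficients form a positive definite sequence. It uses none of $s,p,q,M,r,B$.

\section{Adaptive estimation}

\subsection{The regular case}

For $s>(1/p-1/2)_+$ put $\bar p=\min(p,2)$ and
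\begin{equation}\label{par}
\nu=\frac{2s}{2s+1},\quad\beta=\bar p\Big(s+\frac12\Big)-1>0,\quad
c=\frac{\min(1-\nu,\nu\beta)}4,\quad r_0=\frac{10}{\nu c}.
\end{equation}

\begin{theorem}\label{main}
Let $0<p,q\le\infty$, $s>(1/p-1/2)_+$, $M>0$, $B>1$ and $r_0\le r\le\infty$. For $F=F^s_{p,q}(M;r,B)$, the estimator (\ref{est}) satisfies
\[
\sup_{f\in F}\E\,\Delta(f;\widehat f_n)=(1+o(1))\,\mathcal R_n(F),\qquad
\mathcal R_n(F)\asymp n^{-2s/(2s+1)} .
\]
In particular this holds for $F=F^s_{p,q}(M)$ if $s>1/p$, if $s=1/p$ and $q<\infty$, and if $s=1/p$, $q=\infty$ and $M\le M_0(p,r_0)$.
\end{theorem}

\begin{remark}\rm
In \cite{BBLM} the interval $[0,1]$ represents a full period, on which $f$ is symmetric. Exact constants depend on this convention, but rates do not. Indeed, take interval wavelets regular enough to characterize $B^s_{p,q}$. Restriction to a half period maps their class into one of ours. Conversely, our lower bound on the rate uses log-densities of arbitrarily small norm that vanish near $0$ and $1$, and their symmetric extensions belong to their class. So Theorem \ref{main} proves the conjecture of \cite{BBLM} as posed there.

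We use no result of \cite{BBLM}. The existence argument for their thresholding estimator requires $2^{j_1}(\log n/n)^\nu\to0$, which does not hold at their finest level $2^{j_1}\asymp n/\log n$.
\end{remark}

\subsection{The exact constant}

For a probability measure $G$ on $\R$, let $b(G)\in[0,1]$ be the quadratic Bayes risk for estimating $\vartheta\sim G$ from one $N(\vartheta,1)$ observation. As in \cite{DJ}, let $b_p(a)$ be the supremum of $b(G)$ over the laws of random variables with $L_p$ norm at most $a$. For instance $b_2(a)=a^2/(1+a^2)$. For $y\in\R$ define
\[
\mathcal C(y)=\sup\ \sum_{i\in\mathbb Z}2^{i-y}\int_0^1e^{g(\omega)}\,b_p(a_i(\omega))\,d\omega .
\]
The supremum is over finite wavelet sums $g$ and dyadic step functions $a_i\ge0$, all but finitely many zero, such that
\begin{equation}\label{feas}
M_*(g)+\Big(\sum_jM_j(g)^q+\sum_i\big(2^{(i-y)(s+1/2)}\|a_i\|_p\big)^q\Big)^{1/q}\le M .
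\end{equation}

\begin{theorem}\label{const}
In the three cases listed at the end of Theorem \ref{main}, the function $\mathcal C$ is finite, positive, continuous and $1$-periodic, and
\[
\mathcal R_n(F^s_{p,q}(M))=\frac{1+o(1)}2\ \mathcal C\Big(\frac{\log_2(n/2)}{2s+1}\Big)\Big(\frac2n\Big)^{2s/(2s+1)} .
\]
\end{theorem}

The radius is thus shared between a coarse component $g$, which raises the weight in the loss, and oscillations at the noise level with local sizes $a_i(\omega)$.

\subsection{The irregular case}

The last theorem shows that neither threshold on $s$ in Theorem \ref{main} can be lowered.

\begin{theorem}\label{rough}
(i) Let $0<s\le1/p-1/2$ and $F=F^s_{p,q}(M;\infty,B)$. Then
\[
\sup_{f\in F}\E\,\Delta(f;\widehat f_n)\asymp\mathcal R_n(F)\asymp\Big(\frac{\log n}n\Big)^{sp}\times
\begin{cases}1,&s<1/p-1/2,\\(\log n)^{(1-p/q)_+},&s=1/p-1/2.\end{cases}
\]
(ii) If $0<s<1/p$, then $\mathcal R_n(F^s_{p,q}(M))=\infty$ for all $n$, $q$ and $M$.
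\end{theorem}

The exponent $sp$ also arises for bounded probability densities \cite{GL2}.

\begin{remark}\rm
The results are asymptotic, and the tuning constants were chosen to simplify the proofs. The value $r_0$ is not optimized, so factors $|\omega-\omega_0|^{a}$ in $f$ are covered only for $|a|<1/r_0$. We do not determine the constant in Theorem \ref{rough}(i), nor the risk over $F^{1/p}_{p,\infty}(M)$ for large $M$.
\end{remark}

\section{Appendix}

Unless stated otherwise, $n$ is large and $f=e^g\in F=F^s_{p,q}(M;r,B)$. All bounds, including $o(\cdot)$ terms, are uniform over $F$. Fix $\gamma$ with $0<\gamma<\min(1,s\bar p)$. If $r=\infty$ and $s\bar p<1$ we also allow $\gamma=s\bar p$. Put
\[
\kappa=Bn^{1/r},\qquad\varepsilon_n=\kappa^62^{-J\gamma}.
\]
Since $m\asymp\log n$ and $\gamma<1$,
\begin{equation}\label{small}
m\sigma^2J2^L=n^{-1+o(1)}\le C\varepsilon_n .
\end{equation}
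Let $g_j=\sum_k\theta_{j,k}\psi_{j,k}$. Let $\bar g_j$ be the step function obtained by averaging $g$ over the dyadic intervals of length $2^{-j}$.

\subsection{Technical results for the classes and for Toeplitz matrices}

\begin{proof}[Proof of Lemma \ref{auto}]
For $e^g\in F^s_{p,q}(M)$ we have $\|g_j\|_\infty\le C2^{-j(s-1/p)}M_j(g)$, which gives (i). Let $s=1/p$ and $a=(1-1/q)_+$. The part of $g$ below level $l>j_0$ is bounded by $CMl^a$, and $\|g_j\|_2\le M2^{-j/\max(p,2)}$. By Chebyshev's inequality, the set $\{|g|>CMl^a+M\}$ has measure at most $C2^{-2l/\max(p,2)}$, with $C$ independent of $M$. Summing over $l$ bounds $\int e^{r|g|}$ if $a<1$, or if $rM$ is small.
\end{proof}

\begin{lemma}\label{approx}
One has $\|e^{|\bar g_j|}\|_r\le B$, and hence $e^{|\bar g_j|}\le\kappa$ for $j\le J$. Moreover
\[
\|g_j\|_2^2\le C2^{-j\gamma},\qquad
\int_0^{1-h}(g(\omega+h)-g(\omega))^2d\omega\le Ch^\gamma,\qquad
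\|g-\bar g_j\|_2^2\le C2^{-j\gamma}.
\]
The last two bounds also hold with $g,\bar g_j,\gamma$ replaced by $e^{\pm g},e^{\pm\bar g_j},\gamma(1-2/r)$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. Applied to the average of $|g|$ over a set of measure $\asymp2^{-j}$, the same inequality gives
\begin{equation}\label{coef}
|\theta_{j,k}|+|\langle g,\phi_{j,k}\rangle|\le C2^{-j/2}(1+j/r).
\end{equation}
For $p<2$ it follows that
\[
\|g_j\|_2^2\le\max_k|\theta_{j,k}|^{2-p}\sum_k|\theta_{j,k}|^p\le C(1+j/r)^22^{-jsp}.
\]
For $p\ge2$, H\"older's inequality gives $\|g_j\|_2^2\le M^22^{-2js}$.

The bounds on the supremum and the variation give $\int_0^{1-h}(\psi_{j,k}(\cdot+h)-\psi_{j,k})^2\le C\min(1,2^jh)$. At each level these differences have supports of bounded overlap. So the increment of $g$ has $L_2$ norm at most
\[
Ch^{1/2}+C\sum_j\min(1,2^jh)^{1/2}2^{-j\gamma/2}\le Ch^{\gamma/2}.
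\]
Averaging over $h\le2^{-j}$ bounds $\|g-\bar g_j\|_2$.

Finally, $|e^a-e^{a'}|\le\min(1,|a-a'|)\max(e^a,e^{a'})$. By H\"older's inequality,
\begin{equation}\label{exp}
\|e^a-e^{a'}\|_2^2\le4B^2\|a-a'\|_2^{2(1-2/r)}\qquad\text{if }\|e^a\|_r,\|e^{a'}\|_r\le B,
\end{equation}
which proves the last assertion.
\end{proof}

Let $T_n(f)$ be the covariance matrix in Assumption \ref{a1}, extended linearly in $f$. For $v\in\R^n$ put $P_v(\omega)=\sum_tv_te^{\ii\pi t\omega}$, so that $v^\top T_n(f)v=\int_0^1f|P_v|^2$. Functions on $[0,1]$ are extended evenly with period $2$, and $\mathcal F_n$ denotes the Fej\'er mean of order $n$.

\begin{lemma}\label{toep}
The eigenvalues of $T_n(f)$ lie in $[1/\kappa,\kappa]$. For $h\in L_2$ one has $|T_n(h)v|^2\le\int_0^1h^2|P_v|^2$. For bounded $h$, the matrix $\Gamma_f(h)=T_n(f)^{-1/2}T_n(fh)T_n(f)^{-1/2}$ satisfies
\[
\|\Gamma_f(h)\|\le\|h\|_\infty,\qquad\|\Gamma_f(h)\|_\HS^2\le n\int_0^1h^2f\,\mathcal F_n(1/f).
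\]
These two inequalities require only $f,1/f\in L_1$.
\end{lemma}

\begin{proof}
For $|v|=1$ we have $\int|P_v|^2=1$ and $|P_v|^2\le n$. H\"older's inequality then gives $\|T_n(f^{\pm1})\|\le\kappa$. By Cauchy--Schwarz, $(u^\top v)^2\le u^\top T_n(f)u\cdot v^\top T_n(1/f)v$. Taking $u=T_n(f)^{-1}v$ gives $T_n(f)^{-1}\le T_n(1/f)$, and the first claim follows.

The second claim is Bessel's inequality. The bound on $\|\Gamma_f(h)\|$ follows from the formula for the quadratic form.

Let $v_1,\dots,v_n$ be the columns of $T_n(f)^{-1/2}$. The $P_{v_i}$ are orthonormal in $L_2([-1,1],f\,d\omega/2)$, and $\Gamma_f(h)$ has entries $\langle hP_{v_i},P_{v_{i'}}\rangle$ in this space. By Bessel's inequality, $\|\Gamma_f(h)\|_\HS^2\le\int_0^1h^2f\sum_i|P_{v_i}|^2$. With $e_\omega=(e^{\ii\pi t\omega})_t$,
\[
\sum_i|P_{v_i}(\omega)|^2=e_\omega^*T_n(f)^{-1}e_\omega\le e_\omega^*T_n(1/f)e_\omega=n\,\mathcal F_n(1/f)(\omega).\qedhere
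\]
\end{proof}

\subsection{Technical results for the empirical coefficients}

\begin{lemma}\label{couple}
There are independent variables $\eta_l$, distributed as $\tau^{-1}(\log\chi_m^2-\E\log\chi_m^2)$, such that $\E\|Y-\tau\eta-g\|_2^2\le C\varepsilon_n$ and
\[
x=\mu+z+\rho,\qquad\sigma^2\E|\rho|^2\le C\varepsilon_n,\qquad\sigma^2\E|\rho-\E\rho|^2\le C\varepsilon_n/m .
\]
Here $z$ is the image of $\eta$ under the orthogonal wavelet transform.
\end{lemma}

\begin{proof}
Let $U$ be the orthogonal matrix whose rows $u_k$ are the constant vector ($k=0$) and the cosine vectors of Step 1. Put $\Sigma=UT_{n'}(f)U^\top$. Then $Z=S\xi$, where $\xi$ is standard Gaussian and $S$ is $\Sigma^{1/2}$ with row $0$ replaced by zero. Let $\Sigma'$ be diagonal with entries $\exp\bar g_J(k/n')$, and let $S'=\Sigma'^{1/2}$. Both $\Sigma$ and $\Sigma'$ have spectrum in $[1/\kappa,\kappa]$.

Summing geometric series gives $|P_{u_k}(\omega)|^2\le Cn(1+|n'\omega-k|)^{-2}$ on $[0,1]$. By Lemmas \ref{toep} and \ref{approx},
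\begin{align*}
\|\Sigma-\Sigma'\|_\HS^2&=\sum_k|T_{n'}(f-\Sigma'_{kk})u_k|^2\\
&\le Cn\iint\frac{n\,(f(\omega)-e^{\bar g_J(\omega')})^2}{(1+n|\omega-\omega'|)^2}\,d\omega\,d\omega'
\le Cn2^{-J\gamma(1-2/r)}\le Cn\kappa^22^{-J\gamma}.
\end{align*}
If $a,a'$ are eigenvectors of $\Sigma,\Sigma'$ with eigenvalues $\alpha,\alpha'$, then
\[
a^\top(\Sigma-\Sigma')a'=(\sqrt\alpha+\sqrt{\alpha'})\,a^\top(\Sigma^{1/2}-S')a'.
\]
Also, the deleted row has squared norm at most $\kappa$. Let $S_l,S_l'$ consist of the rows in bin $l$, and put $\epsilon_l=\|S_l-S_l'\|_\HS$. We obtain
\begin{equation}\label{hs}
\sum_l\epsilon_l^2\le Cn\kappa^32^{-J\gamma}.
\end{equation}

Now write $a=S_l\xi$, $a'=S_l'\xi$ and $R_l=\log|a|^2-\log|a'|^2$. Then $Y=\bar g_J+\tau\eta+R$, with $\eta$ as in the statement. Both $|a|^2$ and $|a'|^2$ lie stochastically between $\chi^2_{m-1}/\kappa$ and $\kappa\chi_m^2$. Hence
\[
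\E|a|^{-6}+\E|a'|^{-6}\le C(\kappa/m)^3,\qquad\text{and also}\qquad\E|a-a'|^6\le C\epsilon_l^6 .
\]
Since $|R_l|\le2|a-a'|/\min(|a|,|a'|)$, H\"older's inequality gives $\E R_l^2\le C\kappa\epsilon_l^2/m$. Next,
\[
\tfrac12\nabla_\xi R_l=(S_l-S_l')^\top\frac{a'}{|a'|^2}+S_l^\top\Big(\frac a{|a|^2}-\frac{a'}{|a'|^2}\Big).
\]
As $a'$ is spherically symmetric in $\R^m$, the first term has mean square $\epsilon_l^2m^{-1}\E|a'|^{-2}$. The second has norm at most $\sqrt\kappa\,|a-a'|/(|a||a'|)$. The Gaussian Poincar\'e inequality gives $\Var R_l\le C\kappa^3\epsilon_l^2/m^2$. Together with (\ref{hs}),
\[
\E\|R\|_2^2\le C\varepsilon_n,\qquad\E\|R-\E R\|_2^2\le C\varepsilon_n/m .
\]

It remains to bound the deterministic errors $\langle g,\phi_{J,l}\rangle-2^{-J/2}\bar g_J(l2^{-J})$. For all but $C$ values of $l$, this error equals $\int(g-\bar g_J(l2^{-J}))\phi_{J,l}$, and its square is at most
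\[
2^J\int_{l2^{-J}}^{(l+1)2^{-J}}\int_{|\omega-\omega'|\le C2^{-J}}(g(\omega)-g(\omega'))^2\,d\omega\,d\omega'.
\]
These terms sum to at most $C2^{-J\gamma}$ by Lemma \ref{approx}. By (\ref{coef}) and the bound on $\bar g_J$, the others contribute at most $CJ^22^{-J}$. Orthogonality of the wavelet transform concludes the proof.
\end{proof}

\begin{lemma}\label{noise}
Let $z$ be any orthogonal transform of $\eta$.
\begin{enumerate}
\item[(i)] $\Var\Psi(z)\le12\,\E|\nabla\Psi(z)|^2$ for locally Lipschitz $\Psi$.
\item[(ii)] $\E(|z_k|-\lambda)_+^2\le e^{-\lambda^2/4}$ for $\lambda\in\mathcal L$, and $\PP(\tau|z_k|>2)\le2e^{-m/4}$.
\item[(iii)] $|\E(z_k-\ii y)e^{\ii yz_k}|\le Cy^2/\sqrt m$ for $y\in\R$. Moreover $z_k$ tends to $N(0,1)$ in quadratic Wasserstein distance, uniformly in $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A log-concave law on $\R$ satisfies the Poincar\'e inequality with constant $12$ times its variance \cite{Bob}. The law of $\eta_l$ is log-concave, and the inequality is preserved by products and orthogonal maps. This proves (i).

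Put $\alpha=m/2$, so that $\tau^2=\sum_{i\ge0}(\alpha+i)^{-2}\in[2/m,3/m]$. The function $K(a)=\log\E e^{a\eta_l}$ has
\[
K''(a)=\tau^{-2}\sum_{i\ge0}(\alpha+i+a/\tau)^{-2}.
\]
For real $|a|<\sqrt\alpha$ this is at most $(1-|a|/\sqrt\alpha)^{-2}$. Integrating twice gives $K(a)\le a^2$ for $a^2\le m/8$. On the imaginary axis, $|K'''|\le2/\sqrt\alpha$. Both bounds pass to the cumulant function $K_k$ of $z_k$, because the weights of $z_k$ have unit sum of squares.

Integrating Chernoff's bound gives $\E(|z_k|-\lambda)_+^2\le4a^{-2}e^{a^2-a\lambda}$, and we take $a=\lambda/2$. Chernoff's bound with $a=\sqrt{m/8}$ gives the rest of (ii).

The expectation in (iii) has modulus at most $|K_k'(\ii y)-\ii y|\le y^2/\sqrt\alpha$. The same bound gives convergence in law. Since $\E z_k^2=1$, the convergence holds in Wasserstein distance.
\end{proof}

\subsection{Technical results for the shrinkage rule}

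For $\mu\in\R^d$ put $a(\lambda)^2=\sum_k\min(\mu_k^2,\lambda^2)$ and $\Phi(\mu)=\min_{\lambda\in\mathcal L}\{a(\lambda)^2+v(\lambda)^2\}$. Note that $\Phi\le17d$. Scalar functions act on vectors coordinatewise.

\begin{lemma}\label{block}
Apply Step 2 to $x=\mu+z+\rho\in\R^d$. Here $\mu$ is any deterministic vector, $z$ consists of $d$ coordinates of the noise in Lemma \ref{noise}, and $\rho$ is any random vector. There is a variable $\Xi\ge0$ with $\E\Xi\le Cm(1+\E|\rho|^2)$ such that
\begin{enumerate}
\item[(a)] $|\widehat\mu-\mu|^2\le C(\Phi(\mu)+\Xi)$;
\item[(b)] $|\widehat\mu-\mu|\le|z+u(\mu+z)|+C\sqrt{\delta d+\Xi}$ for every $u\in\mathcal U$;
\item[(c)] $\max_k|\widehat\mu_k-x_k|\le C\sqrt m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Functions in $\mathcal U$ and their first two derivatives are bounded by $CA$. As $\widehat\mu$ is a convex combination of $\mu^T$ and $\mu^E$, (c) follows.

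\textbf{Thresholding.} For $\lambda\in\mathcal L\cup\{0\}$, the variable $\Psi_\lambda=(\sum_k(|z_k|-\lambda)_+^2)^{1/2}$ is $1$-Lipschitz in $z$. Let $\zeta=(\sum_\lambda(\Psi_\lambda-\E\Psi_\lambda)^2)^{1/2}$. By Lemma \ref{noise},
\[
\E\zeta^2\le Cm,\qquad|z|\le\sqrt d+\zeta,\qquad\Psi_\lambda\le v(\lambda)+\zeta\quad(\lambda\in\mathcal L).
\]
If $|z_k|\le\lambda$, soft thresholding of $\mu_k+z_k$ has error at most $\min(|\mu_k|,2\lambda)$. Soft thresholding is $1$-Lipschitz, so
\[
|x^{(\lambda)}-\mu|\le2a(\lambda)+v(\lambda)+\zeta+|\rho| .
\]
As $a$ increases and $v$ decreases, $\Pi(\lambda)\le4a(\lambda)+2\zeta+2|\rho|$. The distance $|x^{(\widehat\lambda)}-x^{(\lambda)}|$ is at most $\Pi(\widehat\lambda)+2v(\lambda)$ if $\widehat\lambda\ge\lambda$, and at most $\Pi(\lambda)+2v(\widehat\lambda)$ otherwise. Both bounds are at most $3(\Pi+v)(\lambda)$. Hence
\begin{equation}\label{thr}
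|\mu^T-\mu|^2\le C(\Phi(\mu)+\zeta^2+|\rho|^2).
\end{equation}

\textbf{Empirical Bayes.} Let $\Theta=\sup_{u\in\mathcal U}|\sum_k\{(x_k-\mu_k)u(x_k)-u'(x_k)\}|$. Expanding the square and using the definition of $\widehat u$ gives
\[
|\mu^E-\mu|^2\le|x+u(x)-\mu|^2+4\Theta\qquad(u\in\mathcal U).
\]
Setting $\rho=0$ changes $\Theta$ by at most $CA|\rho|(\sqrt d+|z|)$. For $\rho=0$, write $u(x)=\int\check u(y)e^{\ii yx}dy$, where $\int(1+y^2)^3|\check u|^2\le CA^2$. The sum in $\Theta$ is then $\int\check u\,S$, with
\[
S(y)=\sum_k(z_k-\ii y)e^{\ii y(\mu_k+z_k)}.
\]
Lemma \ref{noise} gives $|\E S(y)|\le Cdy^2/\sqrt m$ and $\E|S(y)-\E S(y)|^2\le Cd(1+y^2)^2$. By Cauchy--Schwarz in $y$,
\[
\Theta\le CA\big\{d/\sqrt m+\Theta_1+|\rho|(\sqrt d+\zeta)\big\},\qquad
\Theta_1^2=\int\frac{|S-\E S|^2}{(1+y^2)^3}\,dy,\quad\E\Theta_1^2\le Cd .
\]
Put $\Xi=\zeta^2+m\Theta_1^2/d+m|\rho|^2$. Since $A/\sqrt m=o(\delta)$ and $A^2/\delta\le m$, Young's inequality gives $4\Theta\le\delta d/4+C\Xi$. Therefore
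\begin{equation}\label{eb}
|\mu^E-\mu|\le|z+u(\mu+z)|+\tfrac12\sqrt{\delta d}+C\sqrt\Xi\qquad(u\in\mathcal U).
\end{equation}
As $|\widehat\mu-\mu^E|\le\sqrt{\delta d}$, this proves (b).

\textbf{Projection.} Fix $u_1\in C_c^\infty$ with $u_1(x)=-x$ on $[-2,2]$, and let $u_\lambda=\lambda u_1(\cdot/\lambda)$. Its Sobolev norm is at most $C\lambda^{3/2}$, so $u_\lambda\in\mathcal U$ for $4\le\lambda\le\lambda_0=\lceil\log m\rceil$. If $|z_k|\le\lambda$, then $|z_k+u_\lambda(\mu_k+z_k)|\le C\min(|\mu_k|,\lambda)$. The functions $u_\lambda$ have a common Lipschitz constant, so
\[
|z+u_\lambda(\mu+z)|\le C(a(\lambda)+v(\lambda)+\zeta).
\]
Apply (\ref{eb}) to $u_{\min(\lambda,\lambda_0)}$, where $\lambda$ attains $\Phi(\mu)$. Since $v(\lambda_0)=o(\sqrt{\delta d})$, we get $|\mu^E-\mu|\le\sqrt{\delta d}+C\sqrt{\Phi(\mu)+\Xi}$. Finally,
\[
|\widehat\mu-\mu^T|=(|\mu^E-\mu^T|-\sqrt{\delta d})_+\le|\mu^T-\mu|+(|\mu^E-\mu|-\sqrt{\delta d})_+,
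\]
and (a) follows from (\ref{thr}).
\end{proof}

For $H>0$ let $\mathcal G_H=\{G:\int|t|^{\bar p}dG(t)\le H\}$. This set is weakly compact.

\begin{lemma}\label{bayes}
The function $b$ is weakly continuous. Fix $H$. Uniformly over $d$ and over $\mu\in\R^d$ whose empirical distribution $G$ lies in $\mathcal G_H$,
\[
\inf_{u\in\mathcal U}\E|z+u(\mu+z)|^2\le d\,(b(G)+o(1)).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density and $\varphi_G=\varphi*G$. Under Gaussian noise, the rule $x+u(x)$ has Bayes risk
\[
b(G)+\int(u-\varphi_G'/\varphi_G)^2\varphi_G,\qquad\text{where}\quad b(G)=1-\int\varphi_G'^2/\varphi_G .
\]
The function $\varphi_G'^2/\varphi_G$ is at most $(x^2\varphi)*G$, which has integral one. Both functions converge pointwise when $G$ converges weakly. So $b$ is continuous, by generalized dominated convergence.

Given $G$ and $\epsilon>0$, some $u\in C_c^\infty$ has Bayes risk below $b(G)+\epsilon$. Its risk function is bounded and continuous, so the same inequality holds on a neighbourhood of $G$. By compactness, finitely many such $u$ serve all of $\mathcal G_H$, and they lie in $\mathcal U$ for large $n$. They are Lipschitz, so by Lemma \ref{noise}(iii) replacing the Gaussian noise by $z_k$ changes their risk functions by $o(1)$ uniformly.
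\end{proof}

Write $\ell=f\log(f/\widehat f_n)-f+\widehat f_n$. By Taylor's formula,
\begin{equation}\label{tay}
\tfrac12\min(f,\widehat f_n)(\widehat g-g)^2\le\ell\le\tfrac12\max(f,\widehat f_n)(\widehat g-g)^2 .
\end{equation}
The same inequalities hold for any positive estimator. Let $\Omega_0$ be the event that all coordinates of $\tau\eta$ and $\tau z$ lie in $[-2,2]$ and that $\|Y\|_\infty\le\log\kappa+3$. Put $\mathcal E=\Omega_0\times\{\omega:e^{|g(\omega)|}\le\kappa^4\}$.

\begin{lemma}\label{clip}
One has $\E\int\ell\,1_{\mathcal E^c}\le C/n$. On $\mathcal E$,
\[
\max(f,\widehat f_n)\le C\kappa^4,\qquad|\widehat g-g|\le|\widetilde g-g|+2|Y-\tau\eta-g| .
\]
\end{lemma}

\begin{proof}
Recall the stochastic bounds on $|a|^2$ in the proof of Lemma \ref{couple}. Together with Lemma \ref{noise}(ii), used for $m$ and $m-1$, they give $\PP(\Omega_0^c)\le Cne^{-m/4}\le Cn^{-4}$. They also give $\E e^{2|Y_l|}\le C\kappa^2$. By Markov's inequality, $\{e^{|g|}>\kappa^4\}$ has measure at most $n^{-4}$.

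Since $\ell\le f|g|+f|\widehat g|+\widehat f_n$ and $r\ge4$, we have $\E\int\ell^2\le C\kappa^2$. Cauchy--Schwarz proves the first claim. On $\Omega_0$, the truncation in (\ref{est}) is a contraction that fixes $Y-\tau\eta$, and $\widehat g\le\log\kappa+5$. This proves the other two.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Take $\gamma=\nu+3c$, which is allowed because $s\bar p-\nu=\nu\beta$. Since $r\ge r_0$,
\begin{equation}\label{slack}
m\kappa^4\varepsilon_n=o(n^{-\nu-c}),\qquad m^2\kappa^4n^{-\nu c/2}=o(1).
\end{equation}
Put $N=\sigma^{-2/(2s+1)}$ and $j_*=\lfloor\log_2N\rfloor$. Then $\sigma^2N=\sigma^{2\nu}\asymp n^{-\nu}$ and
\begin{equation}\label{scale}
M_j(g)=(2^j/N)^{s+1/2}\Big(2^{-j}\sum_k|\mu_{j,k}|^p\Big)^{1/p}.
\end{equation}
Let $w=e^{\bar g_L}$, with value $w_Q$ on the cell $Q$. Let $G_{j,Q}$ be the empirical distribution of the block $\mu_{j,Q}$. For a fixed integer $W\ge0$, the levels with $|j-j_*|\le W$ form the \emph{window}. Define
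\[
\mathcal I_W(g)=\frac{\sigma^2}2\sum_{|j-j_*|\le W}\ \sum_Q2^{j-L}w_Q\,b(G_{j,Q})\le C(W)n^{-\nu}.
\]
By (\ref{scale}) and Markov's inequality, at each level of the window the proportion of cells with $G_{j,Q}\notin\mathcal G_H$ is at most $C(W)/H$. Since $\|w\|_2\le B$,
\begin{equation}\label{tight}
\sigma^2\sum_{|j-j_*|\le W}\ \sum_{Q:\,G_{j,Q}\notin\mathcal G_H}2^{j-L}w_Q\le C(W)H^{-1/2}n^{-\nu}.
\end{equation}
Call an index in the block $(j,Q)$ \emph{interior} if its wavelet vanishes outside $Q$. All but $C$ indices of each block are interior.

The theorem rests on two propositions.

\begin{proposition}\label{up}
$\E\,\Delta(f;\widehat f_n)\le\mathcal I_W(g)+(C2^{-cW/2}+o(1))n^{-\nu}$, with $C$ independent of $W$.
\end{proposition}

\begin{proof}
\textbf{Decay across levels.} Let $i=j-j_*\ge0$. Since $e^{-\lambda^2/4}\le n^{-2}$ for $\lambda=\max\mathcal L$, there is $\lambda\in\mathcal L$ with $\lambda^2\le C(1+i)$ and $e^{-\lambda^2/4}\le2^{-2i}$. Using $\min(t^2,\lambda^2)\le\lambda^{2-\bar p}|t|^{\bar p}$ and (\ref{scale}), we get
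\[
\sum_Q\Phi(\mu_{j,Q})\le CN\{(1+i)2^{-i\beta}+2^{-i}\}.
\]
For $i<0$ the sum is at most $17\cdot2^j$. Hence
\begin{equation}\label{decay}
\sum_Q\Phi(\mu_{j,Q})\le CN2^{-c|j-j_*|},\qquad\sum_Qw_Q\Phi(\mu_{j,Q})\le CN2^{-c|j-j_*|/2}.
\end{equation}
For the second bound, H\"older's inequality, $\|w\|_r\le B$ and $\Phi\le17d$ show that the sum is at most $C2^{j/r}(\sum_Q\Phi(\mu_{j,Q}))^{1-1/r}$, and $(1+c)/r\le c/2$. By Lemma \ref{couple} and (\ref{small}), the variables $\Xi_{j,Q}$ of Lemma \ref{block} satisfy
\begin{equation}\label{xi}
\sigma^2\sum_{j,Q}\E\Xi_{j,Q}\le Cm\varepsilon_n .
\end{equation}

\textbf{The main part of the error.} On $\Omega_0$, Lemma \ref{block}(c) gives $|\widehat\mu_{j,k}-\mu_{j,k}|\le C_1\sqrt m+|\rho_{j,k}|$ for every coefficient, with some constant $C_1$. Let $[\cdot]$ denote projection onto $[-C_1\sqrt m,C_1\sqrt m]$, and put
\[
D_j=\sigma\sum_{k\text{ interior}}[\widehat\mu_{j,k}-\mu_{j,k}]\psi_{j,k},\qquad D=\sum_{L\le j<J}D_j .
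\]
On $\Omega_0$,
\[
\|\widetilde g-g-D\|_2^2\le2\sigma^2|\rho|^2+Cm\sigma^2J2^L+C2^{-J\gamma}.
\]
So, by Lemmas \ref{couple} and \ref{clip}, $|\widehat g-g|\le|D|+D'$ on $\mathcal E$, where $D'\ge0$ and $\E\int D'^2\,1_{\mathcal E}\le C\varepsilon_n$.

We have $\|D_j\|_\infty^2\le Cmn^{-\nu}2^{j-j_*}$. By Lemma \ref{block}(a), (\ref{decay}), (\ref{xi}) and (\ref{slack}), we also have $\E\|D_j\|_2^2\le Cn^{-\nu}2^{-c|j-j_*|}$. Combining these bounds and summing over $j$ by Minkowski's inequality,
\begin{equation}\label{high}
\E\int|D|^{2+c}\le Cm\,n^{-\nu(1+c/2)}.
\end{equation}

\textbf{Reduction to a quadratic loss.} We use (\ref{tay}) on $\mathcal E$. Where $\max(|D|,D')\le1/m$,
\[
\ell\le\tfrac12e^{2/m}\{(1+1/m)fD^2+(1+m)\kappa^4D'^2\}.
\]
Elsewhere on $\mathcal E$, $\ell\le C\kappa^4(m^c|D|^{2+c}+D'^2)$. By (\ref{high}) and (\ref{slack}),
\[
\E\,\Delta(f;\widehat f_n)\le\frac{1+o(1)}2\,\E\int fD^2+o(n^{-\nu}).
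\]
As $1+2/c<r$, Lemma \ref{approx} and interpolation give $\|f-w\|_{1+2/c}\le C2^{-c'L}$ for some $c'>0$. By H\"older's inequality and (\ref{high}),
\[
\E\int|f-w|D^2\le C2^{-c'L}mn^{-\nu}=o(n^{-\nu}).
\]
Orthonormality within each cell gives
\[
\tfrac12\,\E\int wD^2\le\frac{\sigma^2}2\sum_{j,Q}w_Q\,\E|\widehat\mu_{j,Q}-\mu_{j,Q}|^2 .
\]

\textbf{Summing the blocks.} By Lemma \ref{block}(a), (\ref{decay}), (\ref{xi}) and $w\le\kappa$, the levels outside the window contribute at most $C2^{-cW/2}n^{-\nu}+o(n^{-\nu})$.

Inside the window we use Lemma \ref{block}(b). We take $u$ from Lemma \ref{bayes} if $G_{j,Q}\in\mathcal G_H$, and $u=0$ otherwise. The sum of $\sigma^2w_Q(\delta2^{j-L}+\E\Xi_{j,Q})$ over the window is $o(n^{-\nu})$. By Minkowski's inequality and (\ref{tight}), the window contributes at most
\[
\mathcal I_W(g)+(C(W)H^{-1/2}+o(1))n^{-\nu}.
\]
Since $H$ is arbitrary, the proposition follows.
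\end{proof}

\begin{proposition}\label{low}
For every $W$, $\mathcal R_n(F)\ge\sup_{e^g\in F}\mathcal I_W(g)-o(n^{-\nu})$.
\end{proposition}

\begin{proof}
We use a product prior, as in \cite{DJ,Z}, and a local likelihood expansion of the kind found in \cite{Dav}. Let $e^g\in F$ depend arbitrarily on $n$, and fix an integer $K\ge2$. Put $g^K=(1-1/K)g$ and $f^K=e^{g^K}\in F$.

\textbf{The prior.} For a block $(j,Q)$ of the window, let $\Lambda_{j,Q}$ be the set of its interior indices with $|\mu_{j,k}|\le K$. Round the numbers $(1-1/K)\mu_{j,k}$, $k\in\Lambda_{j,Q}$, towards zero to multiples of $1/K$, and let $G'_{j,Q}$ be their empirical distribution. Draw independent $\vartheta_{j,k}\sim G'_{j,Q}$ for $k\in\Lambda_{j,Q}$. Let $g_\vartheta$ be $g^K$ with the corresponding coefficients replaced by $\sigma\vartheta_{j,k}$. Then
\[
\|g_\vartheta-g^K\|_\infty\le h_n:=C(K,W)n^{-\nu/2},\qquad\|e^{|g_\vartheta|}\|_r\le B^{1-1/K}e^{h_n}\le B .
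\]
By (\ref{scale}) and Chebyshev's inequality, with probability tending to one, $M_j(g_\vartheta)\le M_j(g^K)+o(1)$ at the $2W+1$ modified levels. For $p=\infty$ this holds surely. Hence $\PP(e^{g_\vartheta}\in F)\to1$.

Truncating the logarithm of an estimator to $[g^K-h_n,g^K+h_n]$ does not increase its loss at any $e^{g_\vartheta}$. After truncation the loss is at most $Ch_n^2$, so the event $e^{g_\vartheta}\notin F$ contributes $o(n^{-\nu})$ to the Bayes risk. By (\ref{tay}),
\[
\mathcal R_n(F)\ge\frac12\int f^K(\omega)\,\E\Var(g_\vartheta(\omega)\mid X)\,d\omega-o(n^{-\nu}).
\]
The conditional variance is at most $h_n^2$, and $\|f^K-w^{1-1/K}\|_1\to0$ by Lemma \ref{approx}. Orthonormality within cells now gives
\begin{equation}\label{post}
\mathcal R_n(F)\ge\frac{\sigma^2}2\sum_{j,Q}w_Q^{1-1/K}\sum_{k\in\Lambda_{j,Q}}\E\Var(\vartheta_{j,k}\mid X)-o(n^{-\nu}).
\end{equation}

\textbf{The information in one coefficient.} Let $\iota_{j,k}=\int\psi_{j,k}^2f^K\mathcal F_n(1/f^K)$. By Lemma \ref{approx}, the set $\{1/f:f\in F\}$ is relatively compact in $L_2$, so Fej\'er means converge uniformly on it. Since $\sum_k\psi_{j,k}^2\le C2^j$,
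\[
2^{-j}\sum_k|\iota_{j,k}-1|\le C\|f^K\|_2\,\|\mathcal F_n(1/f^K)-1/f^K\|_2=o(1).
\]
Thus $\iota_{j,k}\le1+o(1)$ uniformly outside a set of $o(N)$ indices of the window. As $\|w^{1-1/K}\|_2\le B$, the total weight of this set is $o(N)$. We claim that, uniformly over the other indices,
\begin{equation}\label{one}
\E\Var(\vartheta_{j,k}\mid X)\ge b(G'_{j,Q})-o(1).
\end{equation}

Conditioning on all other coordinates of $\vartheta$ can only lower the left side. The model becomes $f_1e^{t\sigma\psi_{j,k}}$, where $t$ lies in a fixed finite grid and $|\log(f_1/f^K)|\le h_n$. Consider any sequence of such indices and conditioning values. Put $\Gamma=\Gamma_{f_1}(\sigma\psi_{j,k})$ and $\Gamma_t=\Gamma_{f_1}(e^{t\sigma\psi_{j,k}}-1)$. Lemma \ref{toep} and $n\sigma^2\to2$ give
\[
\|\Gamma\|\to0,\qquad\tfrac12\|\Gamma\|_\HS^2\le1+o(1),\qquad\|\Gamma_t-t\Gamma\|_\HS\to0 .
\]
Under $t=0$, the vector $\xi=T_n(f_1)^{-1/2}X$ is standard Gaussian. The likelihood ratio $L_t$ satisfies
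\begin{align*}
\log L_t&=\tfrac12\xi^\top\{I-(I+\Gamma_t)^{-1}\}\xi-\tfrac12\log\det(I+\Gamma_t)\\
&=\tfrac t2(\xi^\top\Gamma\xi-\operatorname{tr}\Gamma)-\tfrac{t^2}4\|\Gamma\|_\HS^2+o_P(1).
\end{align*}
Pass to a subsequence along which $\frac12\|\Gamma\|_\HS^2\to\iota\le1$ and the prior weights $\pi_t$ converge. By Lindeberg's theorem, $(L_t)$ converges in law to the likelihood ratios of the model $N(\sqrt\iota\,t,1)$. The Bayes risk equals $\E_0\min_a\sum_t\pi_tL_t(t-a)^2$, the mean of a non-negative continuous function of $(\pi,L)$. By Fatou's lemma, its lower limit is at least the Bayes risk in the limit model. As $\iota\le1$, the latter is at least $b$ of the limiting prior. Continuity of $b$ proves (\ref{one}).

\textbf{Conclusion.} Insert (\ref{one}) in (\ref{post}). Since $b\le1$ and $\|w-w^{1-1/K}\|_1\le C/K$,
\[
\mathcal R_n(F)\ge\frac{\sigma^2}2\sum_{j,Q}w_Q\,\#\Lambda_{j,Q}\;b(G'_{j,Q})-(C(W)/K+o(1))n^{-\nu}.
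\]
If $G_{j,Q}\in\mathcal G_H$, then $\Lambda_{j,Q}$ omits a proportion at most $HK^{-\bar p}+o(1)$ of the block. Each retained value $t$ is moved by at most $(|t|+1)/K$. So the L\'evy distance between $G'_{j,Q}$ and $G_{j,Q}$ tends to zero uniformly, as $n\to\infty$ and then $K\to\infty$. The same holds for $b(G'_{j,Q})-b(G_{j,Q})$, since $b$ is continuous and $\mathcal G_H$ is compact. Finally, let $H\to\infty$ and use (\ref{tight}).
\end{proof}

To finish, fix $0<c_1\le M$ and take
\[
g=c_1\sigma\sum_{1/4\le k2^{-j_*}<3/4}(-1)^k\psi_{j_*,k}.
\]
Then $\|g\|_{s,p,q}\le c_1$ and $\|g\|_\infty\to0$, so $e^g\in F$. On half of the cells, $G_{j_*,Q}$ is uniform on $\{\pm c_1\}$. Proposition \ref{low} with $W=0$ gives $\mathcal R_n(F)\ge n^{-\nu}/C(c_1)$. Proposition \ref{up} with $W=0$ gives the upper bound $Cn^{-\nu}$. For every $W$, the two propositions yield
\[
\mathcal R_n(F)\le\sup_{f\in F}\E\,\Delta(f;\widehat f_n)\le\mathcal R_n(F)+(C2^{-cW/2}+o(1))n^{-\nu}.
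\]
Let $n\to\infty$ and then $W\to\infty$. The last assertion of Theorem \ref{main} follows from Lemma \ref{auto}.\qed

\subsection{Proof of Theorem \ref{const}}

Periodicity is clear. Multiplying $\vartheta$ by $t\le1$ multiplies its Bayes risk by at least $t^2$. So $b_p(ta)\ge\min(1,t^2)b_p(a)$ for all $t>0$. Multiplying the $a_i$ by $2^{(y'-y)(s+1/2)}$ turns (\ref{feas}) at $y$ into (\ref{feas}) at $y'$. Hence
\begin{equation}\label{lip}
\mathcal C(y')\ge2^{-(2s+2)|y-y'|}\,\mathcal C(y).
\end{equation}
Put $y_n=\log_2N$ and $F=F^s_{p,q}(M)$.

\textbf{Upper bound.} Given $e^g\in F$, let $g'$ be the part of $g$ below the window. For $j$ in the window, let $a_j$ equal the $L_p$ norm of $G_{j,Q}$ on each cell $Q$. By (\ref{scale}), the pair $(g',a)$ satisfies (\ref{feas}) at $y_n$. Since $e^{g'}\in F$, Lemma \ref{approx} and (\ref{exp}) give $\|e^{g'}-w\|_1=o(1)$. So $\mathcal I_W(g)\le\frac12\sigma^{2\nu}(\mathcal C(y_n)+o(1))$. Proposition \ref{up}, with $W$ arbitrary, gives
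\[
2\sigma^{-2\nu}\mathcal R_n(F)\le\mathcal C(y_n)+o(1).
\]

\textbf{Lower bound.} Take a subsequence along which $y_n-j_*\to y$, and fix $(g,a)$ satisfying (\ref{feas}) at $y$. For each of the finitely many positive values $t$ of the $a_i$, choose a finitely supported law with $L_p$ norm less than $t$ and Bayes risk at least $(1-\epsilon)b_p(t)$. This is possible by truncation, rounding towards zero and continuity of $b$. For $t=0$ take the point mass at zero.

Add to $g$ coefficients $\sigma\mu_{j_*+i,k}$ whose normalized values lie, on each cell, in the support of the law chosen for $a_i$, with empirical distribution tending to that law. This is possible because the cells shrink and the block sizes tend to infinity. By (\ref{scale}), the resulting functions $g_{(n)}$ have norm at most $M$ for large $n$. They tend uniformly to $g$. For $W$ large,
\[
\liminf_n\,2\sigma^{-2\nu}\mathcal I_W(g_{(n)})\ge(1-\epsilon)\sum_i2^{i-y}\int e^gb_p(a_i).
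\]
By Proposition \ref{low}, $\liminf2\sigma^{-2\nu}\mathcal R_n(F)\ge\mathcal C(y)$ along the subsequence.

Since $\mathcal R_n(F)\asymp\sigma^{2\nu}$, these two bounds and (\ref{lip}) show that $\mathcal C$ is finite, positive and continuous. They also give $2\sigma^{-2\nu}\mathcal R_n(F)-\mathcal C(y_n)\to0$. It remains to use $\sigma^2\sim2/n$.\qed

\subsection{Proof of Theorem \ref{rough}}

\textbf{Upper bound in (i).} Here $p<2$, $sp<1$ and $\kappa=B$. Take $\gamma=sp$, so that $\varepsilon_n\asymp2^{-Jsp}\asymp(\log n/n)^{sp}$. Apply Lemma \ref{block}(a) with $\mu+\E\rho$ and $\rho-\E\rho$ in place of $\mu$ and $\rho$. On each block, $\Phi(\mu+\E\rho)\le2\Phi(\mu)+2|\E\rho|^2$. The factor $m$ in $\E\Xi$ is cancelled by the factor $1/m$ in Lemma \ref{couple}. With Lemma \ref{clip}, (\ref{tay}) and (\ref{small}), this gives
\[
\E\,\Delta(f;\widehat f_n)\le C\sigma^2\sum_{j,Q}\Phi(\mu_{j,Q})+C\varepsilon_n .
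\]
For $\lambda=\max\mathcal L$ we have $\sigma^2\lambda^2\le C2^{-J}$ and $e^{-\lambda^2/4}\le n^{-2}$. So the first term is at most
\[
C2^{-J(1-p/2)}\sum_{j<J}2^{-jps^*}M_j(g)^p+C/n .
\]
If $s^*<0$, this is $O(2^{-Jsp})$. If $s^*=0$, it is $O(2^{-Jsp}J^{(1-p/q)_+})$ by H\"older's inequality.

\textbf{Lower bound in (i).} If $s^*=0$ and $q>p$, let $\mathcal J=\{j:(2+p)J/4\le j\le J\}$. Otherwise let $\mathcal J=\{J\}$. Put
\[
\theta_0=c_12^{-J/2},\qquad k_0=2^{J(1-sp)}(\#\mathcal J)^{-p/q},\qquad\pi_j=k_02^{-j}.
\]
For $j\in\mathcal J$, both $k_0$ and $1/\pi_j$ exceed a fixed positive power of $n$. Let the $\theta_{j,k}$, $j\in\mathcal J$, be independent, equal to $\theta_0$ with probability $\pi_j$ and to $0$ otherwise. All other coefficients vanish.

Always $\|g\|_\infty\le Cc_1$. With probability at least $1-Je^{-k_0/3}$, each level has at most $2k_0$ non-zero coefficients, and then $\|g\|_{s,p,q}\le2^{1/p}c_1$. So for small $c_1$, $e^g\in F$ outside an event of probability smaller than every power of $1/n$. We may truncate any estimator to $[1/B,B]$. Its loss is then bounded, and by (\ref{tay}) it is comparable to the squared $L_2$ error of its logarithm.

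Condition on all coefficients but one, at level $j$, and let $P_0,P_1$ be the two possible laws of the data. By Lemma \ref{toep}, for $c_1$ small,
\[
\mathrm{KL}(P_1,P_0)\le Cn\theta_0^2\le\tfrac14\log(1/\pi_j).
\]
For every event $\mathcal A$, $\mathrm{KL}(P_1,P_0)\ge P_1(\mathcal A)\log(1/P_0(\mathcal A))-\log2$. So $P_1(\mathcal A)\ge1/2$ implies $P_0(\mathcal A)\ge\sqrt{\pi_j}/4\ge\pi_j$. Every test therefore has Bayes error at least $\pi_j/2$, and the coefficient has quadratic Bayes risk at least $\pi_j\theta_0^2/8$. Summing over the coefficients,
\[
\mathcal R_n(F)\ge C^{-1}\,\#\mathcal J\,k_0\theta_0^2\asymp2^{-Jsp}(\#\mathcal J)^{1-p/q}.
\]

\textbf{Part (ii).} Let $g=\pm\frac12M2^{-js^*}\psi_{j,0}$. Since $\|\psi_{j,0}\|_1\ge2^{-j/2}/C$, Jensen's inequality gives
\[
\int(e^g+e^{-g})\ge2^{-j}\exp\big(2^{j(1/p-s)}/C\big).
\]
So for a suitable sign, $\int e^g\to\infty$ as $j\to\infty$. For a small $\epsilon>0$ independent of $j$, both $f_0=e^g$ and $f_1=e^{\epsilon}f_0$ belong to $F^s_{p,q}(M)$. After a linear change of variables, the two laws of the data are $N(0,I)$ and $N(0,e^\epsilon I)$. Their affinity $\int\min(dP_0,dP_1)$ is thus positive and independent of $j$. Finally, $\Delta(f;\check f)\ge\int(f^{1/2}-\check f^{1/2})^2$, so for every $\check f\ge0$,
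\[
\Delta(f_0;\check f)+\Delta(f_1;\check f)\ge\tfrac12(e^{\epsilon/2}-1)^2\int e^g .
\]
Integrate against $\min(dP_0,dP_1)$ and let $j\to\infty$.\qed

\end{document}
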